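\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OP}{O_{\mathbb{P}}}
\newcommand{\oP}{o_{\mathbb{P}}}
\newcommand{\EL}{\mathrm{EL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
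\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\blam}{\bm{\lambda}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\tolaw}{\xrightarrow[n\to\infty]{\mathcal{L}}}
\newcommand{\fin}{\hfill$\blacksquare$\par\medskip}

\title{A short proof of asymptotic normality for the empirical likelihood test
in a high-dimensional two-sample model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The empirical likelihood test for a change in the coefficients of a linear model
with fixed design is considered, when the number $p$ of regressors grows with the
sample size $n$. Ciuperca and Salloum proved that its statistic is asymptotically
normal under the null hypothesis if $p=o(n^{1/3})$. We give a short, self-contained
proof. A change of variables turns the two phases into a single sample. On a ball
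centred at the score, the concave function defining the statistic is then a
paraboloid up to a negligible error, which gives both the existence of the Lagrange
multiplier and the value of the statistic. The limit law follows by replacing the
errors with Gaussian ones. Two of the nine original assumptions suffice, and two
further moment bounds extend the theorem to $p=o(n^{1/2})$.
\end{abstract}

\section{Introduction}
\label{sec1}

The empirical likelihood (EL) method provides tests without a parametric model for
the errors. With a fixed number $p$ of constraints, the EL ratio statistic has a
$\chi^2_p$ limit \citep{Owen}. When $p$ diverges with the sample size $n$, one
expects a normal limit after centring by $p$ and scaling by $(2p)^{1/2}$. A proof
has two parts: the statistic is approximated by a quadratic form with error
$\oP(p^{1/2})$, and this form is shown to be asymptotically normal.

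For i.i.d.\ vectors, \citet{HMV} treat $p=o(n^{1/3})$ when the coordinates are
bounded, and smaller $p$ under moment conditions. Rates approaching $n^{1/2}$ are
obtained under additional hypotheses by \citet{CPQ} and \citet{LZW}. Recently,
\citet{SX} reached $p=o((n/\log n)^{2/3})$ for i.i.d.\ sub-Gaussian vectors, using
leave-one-out arguments and Hoeffding decompositions. Linear regression with a fixed
design is studied by \citet{Guo}, and \citet{CS} extend this study to a model with a
change-point. The main theorem of the latter paper is our subject. Its proof uses
eight lemmas, four propositions and a martingale argument in four steps.

The shortest earlier route that we know to a result of this kind is that of
\citet[Lemma 5.2 and Section 6]{PS13}. They prove a criterion for the origin to be
interior to the convex hull of the data, bound the Lagrange multiplier, expand it,
substitute the expansion in the statistic, and finally replace the inverse sample
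covariance matrix by a deterministic one. A central limit theorem for quadratic
forms, such as those of \citet{deJong} or \citet{PS18}, must then be added. Here
these five operations are replaced by one Taylor expansion on one ball, and the
limit law is proved directly.

The tools are classical. Comparing the concave dual function of EL with a quadratic
is the viewpoint of \citet[Remark 2.7]{HMV}. Trapping the maximum of a concave
function in a ball is a standard device; see \citet{HP} and, for EL with a growing
number of constraints, \citet{DIN}. The control of third powers by second and fourth
powers appears in \citet[Section 6]{PS13}. The replacement method is due to
\citet{Lindeberg}, and was applied to squared norms in growing dimension by
\citet{XZW} and \citet{Pouzo}. Our contribution is to show that, with the ball
centred at the standardized score, a single variance identity provides all the
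uniform estimates needed in the whole range $p=o(n^{1/3})$, with unbounded errors.

\medskip
The model has two phases, separated by a known index $k=k_n$:
\begin{equation}
\label{model}
Y_i=\begin{cases}
\bX_i^t\bbeta+\varepsilon_i, & 1\le i\le k,\\
\bX_i^t\bbeta_2+\varepsilon_i, & k<i\le n.
\end{cases}
\end{equation}
The vectors $\bX_i\in\R^p$ are deterministic and may depend on $n$. The errors are
i.i.d.\ and centred, with a fixed variance $\sigma^2>0$. Throughout,
$p=p_n\to\infty$ and $k/n\to\theta^0\in(0,1)$. With $\bbeta^0$ the true value of
$\bbeta$, the hypotheses are
\[
H_0:\ \bbeta_2=\bbeta^0, \qquad\qquad H_1:\ \bbeta_2\neq\bbeta^0 .
\]

Section \ref{sec2} defines the statistic, the change of variables and the
assumptions. Section \ref{sec3} states the results. All proofs are in the Appendix
(Section \ref{sec4}), and none of them uses a result of the papers above. Since the
statistic is unchanged, we refer to \citet{CS} for simulations.

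\section{Preliminaries}
\label{sec2}

Let $\bz_i(\bbeta)\equiv\bX_i(Y_i-\bX_i^t\bbeta)$ and
$\bz_i^0\equiv\bX_i\varepsilon_i$, so that $\bz_i(\bbeta^0)=\bz_i^0$ under $H_0$.
Put $\theta\equiv k/n$. The two phases enter only through the bounded weights
\[
a_i\equiv\frac1\theta\quad(i\le k),\qquad\qquad a_i\equiv-\frac1{1-\theta}\quad(i>k).
\]
The EL ratio statistic of \citet{CS}, which has one multiplier common to both
phases, is
\begin{equation}
\label{EL}
\EL_{nk}(\bbeta)\equiv2\sum_{i=1}^n\log\big(1+a_i\blam^t\bz_i(\bbeta)\big),
\end{equation}
where $\blam\in\R^p$ makes the argument of every logarithm positive and solves
\begin{equation}
\label{score}
\sum_{i=1}^n\frac{a_i\bz_i(\bbeta)}{1+a_i\blam^t\bz_i(\bbeta)}=\mathbf 0_p .
\end{equation}
As a function of $\blam$, the right-hand side of (\ref{EL}) is concave on an open
convex set, and (\ref{score}) says that its gradient vanishes. Every solution is
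therefore a global maximizer, and all solutions give the same value. If there is no
solution, we put $\EL_{nk}(\bbeta)=+\infty$.

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a
matrix. The latter is at most the Frobenius norm $\|\cdot\|_F$. Constants denoted by
$C$ depend neither on $n$ nor on the observation indices. Let
\[
\bV^0_{(i)}\equiv\sigma^2\bX_i\bX_i^t,\qquad
\bV_n^0\equiv\frac1n\sum_{i=1}^na_i^2\bV^0_{(i)},\qquad
\bpsi_n^0\equiv\frac1n\sum_{i=1}^na_i\bz_i^0,\qquad
\bw_i^0\equiv(\bV_n^0)^{-1/2}\bz_i^0 .
\]
As in \citet{CS}, the matrix $\bV_n^0$ is taken to be invertible. Their normalizing
constant is $\Delta_n^2\equiv\sum_{i=1}^n\sigma_i^2$, where
\begin{equation}
\label{sigmai}
\begin{split}
\sigma_i^2\equiv{}&4b_i^2\sum_{l<i}a_l^2
\tr\big((\bV_n^0)^{-1}\bV^0_{(i)}(\bV_n^0)^{-1}\bV^0_{(l)}\big)\\
&+b_i^4\Big(\big(\bX_i^t(\bV_n^0)^{-1}\bX_i\big)^2\,\E[\varepsilon_1^4]
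-\big[\tr\big((\bV_n^0)^{-1}\bV^0_{(i)}\big)\big]^2\Big),
\end{split}
\end{equation}
with $b_i=1/\theta$ for $i\le k+1$ and $b_i=1/(1-\theta)$ for $i\ge k+2$. Thus
$b_i=|a_i|$ for $i\ne k+1$.

We standardize the errors, the design and the score by setting
\[
e_i\equiv\frac{\varepsilon_i}{\sigma},\qquad
\bu_i\equiv\frac{\sigma a_i}{\sqrt n}(\bV_n^0)^{-1/2}\bX_i,\qquad
\bG\equiv\sum_{i=1}^ne_i\bu_i .
\]
These definitions give
\begin{equation}
\label{iso}
\sum_{i=1}^n\bu_i\bu_i^t=\bI_p,\qquad
\|\bG\|^2=n\bpsi_n^{0t}(\bV_n^0)^{-1}\bpsi_n^0,\qquad \E\|\bG\|^2=p .
\end{equation}
By the first identity, the numbers $h_{ij}\equiv\bu_i^t\bu_j$ are the entries of an
orthogonal projection of rank $p$. Hence
\begin{equation}
\label{proj}
\sum_{j=1}^nh_{ij}^2=h_{ii}\le1,\qquad\qquad\sum_{i=1}^nh_{ii}=p .
\end{equation}
Finally, the substitution $\bmu=(n\bV_n^0)^{1/2}\blam$ turns $a_i\blam^t\bz_i^0$
into $e_i\bu_i^t\bmu$. Under $H_0$, the statistic $\EL_{nk}(\bbeta^0)$ is therefore
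the value of
\begin{equation}
\label{L}
L(\bmu)\equiv2\sum_{i=1}^n\log(1+e_i\bu_i^t\bmu)
\end{equation}
at any stationary point of this function.

\subsection{Assumptions}

We need one condition on the design and one on the errors.

\medskip
\noindent\textbf{(B1)} $\max_{1\le i\le n}\E\|\bw_i^0\|^2\le Cp$.

\noindent\textbf{(B2)} $\E[\varepsilon_1^8]\le C$.

\medskip
Both follow from assumptions (A1)--(A9) of \citet{CS}. Their (A9) bounds uniformly
the moments of order at most six of the coordinates of $\bw_i^0$, and summing the $p$
second moments gives (B1). Their (A4) bounds $\E|\varepsilon_1|^{2q}$ for some
$q\ge4$, which gives (B2).

Since $h_{ii}=n^{-1}a_i^2\,\E\|\bw_i^0\|^2$, assumption (B1) and (\ref{proj}) yield
\begin{equation}
\label{lev}
h\equiv\max_{1\le i\le n}h_{ii}\le C\frac pn,\qquad\qquad
\sum_{i=1}^nh_{ii}^2\le ph\le C\frac{p^2}n .
\end{equation}

\section{Main Results}
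\label{sec3}

The theorem is the combination of three propositions, whose proofs are independent of
one another. The first one identifies the normalizing constant.

\begin{proposition}
\label{prop1}
Under (B1) and (B2), we have $\Delta_n^2/n^2=2p+O(p^2/n)$.
\end{proposition}

The second one reduces the EL ratio statistic to the quadratic form $\|\bG\|^2$.

\begin{proposition}
\label{prop2}
Suppose that $H_0$, (B1) and (B2) hold and that $p=o(n^{1/3})$. Then equation
(\ref{score}) at $\bbeta=\bbeta^0$ has a solution with probability tending to one,
and
\[
\EL_{nk}(\bbeta^0)=\|\bG\|^2+\oP(p^{1/2}).
\]
\end{proposition}

For Gaussian errors, $\|\bG\|^2$ has exactly the $\chi^2_p$ law. The third
proposition shows that the limit is the same for other errors.

\begin{proposition}
\label{prop3}
Under (B1) and (B2), if $p=o(n)$, then
$(\|\bG\|^2-p)/\sqrt{2p}$ converges in law to $\mathcal N(0,1)$.
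\end{proposition}

We thus obtain Theorem 1 of \citet{CS}, with (B1) and (B2) in place of the stronger
assumptions (A1)--(A9).

\begin{theorem}
\label{thm1}
Suppose that $H_0$, (B1) and (B2) hold and that $p=o(n^{1/3})$. Then
\[
\text{(i)}\quad
\frac{n\bpsi_n^{0t}(\bV_n^0)^{-1}\bpsi_n^0-p}{\Delta_n/n}\tolaw\mathcal N(0,1),
\qquad
\text{(ii)}\quad
\frac{\EL_{nk}(\bbeta^0)-p}{\Delta_n/n}\tolaw\mathcal N(0,1).
\]
\end{theorem}

The rate $n^{1/3}$ is needed in only two inequalities. Sharpening them gives the
following extension, on which Theorem \ref{thm1} does not depend.

\begin{theorem}
\label{thm2}
Proposition \ref{prop2} and Theorem \ref{thm1} remain true when $p=o(n^{1/3})$ is
replaced by $p=o(n^{1/2})$.
\end{theorem}

Assumption (A6) of \citet{CS} includes $p^{2+4/q}/k\to0$, which implies
$p=o(n^{1/2})$. The condition $p=o(n^{1/3})$ can therefore be deleted from their
statement. By Proposition \ref{prop1}, the test can also be calibrated without
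knowledge of $\sigma^2$ or $\E[\varepsilon_1^4]$.

\begin{corollary}
Suppose that $H_0$, (B1) and (B2) hold and that $p=o(n^{1/2})$. If $\alpha\in(0,1)$
and $c_{1-\alpha/2}$ is the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$, then
\[
\mathbb P\big[\,|\EL_{nk}(\bbeta^0)-p|<c_{1-\alpha/2}\sqrt{2p}\,\big]
\longrightarrow1-\alpha .
\]
\end{corollary}

\begin{remark}
The same coordinates describe the statistic in (i) under $H_1$. Replacing $\bz_i^0$
by the observed $\bz_i(\bbeta^0)$ changes $\bG$ into $\bG-\bd$, where
\[
\bd\equiv\frac{\sqrt n}{n-k}(\bV_n^0)^{-1/2}\sum_{j>k}\bX_j\bX_j^t(\bbeta_2-\bbeta^0).
\]
Since $\E(\bd^t\bG)^2=\|\bd\|^2$, under the assumptions of Proposition \ref{prop3}
we have $\|\bG-\bd\|^2-p=\|\bd\|^2+\OP(\|\bd\|+p^{1/2})$. The statistic thus tends
to infinity in probability whenever $\|\bd\|^2/p^{1/2}\to\infty$.
\end{remark}

\section{Appendix}
\label{sec4}

The results of Section \ref{sec3} are proved in Subsection \ref{sub1}. Two moment
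computations are postponed to Subsection \ref{sub2}. Theorem \ref{thm1} uses only the
first of them, which is the usual fourth moment bound for a sum.

\subsection{Proposition and Theorem proofs}
\label{sub1}

\noindent\textbf{Proof of Proposition \ref{prop1}.}
Let $\kappa\equiv\E[e_1^4]$. Since
$h_{il}=n^{-1}\sigma^2a_ia_l\bX_i^t(\bV_n^0)^{-1}\bX_l$, definition (\ref{sigmai})
reads, for $i\ne k+1$,
\[
\sigma_i^2/n^2=4\sum_{l<i}h_{il}^2+(\kappa-1)h_{ii}^2 .
\]
For $i=k+1$, the two terms on the right, which are $O(h)$, are multiplied by bounded
factors. Summing over $i$ and using (\ref{proj}) and (\ref{lev}), we get
$\Delta_n^2/n^2=2p+(\kappa-3)\sum_ih_{ii}^2+O(h)=2p+O(p^2/n)$.
\fin

\noindent\textbf{Proof of Proposition \ref{prop2}.}
We study the function (\ref{L}) on the ball
\[
\mathcal B\equiv\{\bmu\in\R^p:\ \|\bmu-\bG\|\le p^{1/4}\},
\]
and we write $t_i\equiv e_i\bu_i^t\bmu$. All $\OP$ and $\oP$ terms below are uniform
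in $\bmu\in\mathcal B$. By (\ref{iso}), $\|\bmu\|=\OP(p^{1/2})$.

\smallskip
\underline{\textit{Step 1.}} We estimate $\sum_it_i^2$ and $\sum_it_i^4$. For
$m\in\{2,4\}$, let $\bM_m\equiv\sum_ie_i^m\bu_i\bu_i^t$. Independence, (B2) and
(\ref{lev}) give
\begin{equation}
\label{var}
\E\big\|\bM_m-\E[e_1^m]\,\bI_p\big\|_F^2=\Var(e_1^m)\sum_ih_{ii}^2\le Cp^2/n .
\end{equation}
Hence $\|\bM_2-\bI_p\|=\OP(pn^{-1/2})$ and $\|\bM_4\|=\OP(1)$. Since
$(\bu_i^t\bmu)^2\le h\|\bmu\|^2$ and $p^3/n\to0$,
\begin{align}
\Big|\sum_it_i^2-\|\bmu\|^2\Big|&\le\|\bmu\|^2\,\|\bM_2-\bI_p\|
=\OP(p^2n^{-1/2})=\oP(p^{1/2}),\label{t2}\\
\sum_it_i^4&\le h\|\bmu\|^2\,\bmu^t\bM_4\bmu=\OP(p^3/n)=\oP(1).\label{t4}
\end{align}

\underline{\textit{Step 2.}} We maximize $L$ on $\mathcal B$. By (\ref{t4}), with
probability tending to one, $\max_i|t_i|\le1/2$ throughout $\mathcal B$. On this
event $L$ is defined on $\mathcal B$, and $|2\log(1+t_i)-2t_i+t_i^2|\le2|t_i|^3$. By
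the Cauchy--Schwarz inequality, (\ref{t2}) and (\ref{t4}),
\[
\sum_i|t_i|^3\le\Big(\sum_it_i^2\Big)^{1/2}\Big(\sum_it_i^4\Big)^{1/2}=\oP(p^{1/2}).
\]
As $\sum_it_i=\bmu^t\bG$, we obtain $L(\bmu)=2\bmu^t\bG-\|\bmu\|^2+\oP(p^{1/2})$,
that is,
\begin{equation}
\label{parab}
L(\bmu)=\|\bG\|^2-\|\bmu-\bG\|^2+\oP(p^{1/2}).
\end{equation}
Thus $\max_{\mathcal B}L=\|\bG\|^2+\oP(p^{1/2})$, whereas on the boundary of
$\mathcal B$ we have $L=\|\bG\|^2-p^{1/2}+\oP(p^{1/2})$. With probability tending to
one, the maximum is therefore attained at an interior point. This point is
stationary, so it provides a solution of (\ref{score}), and
$\EL_{nk}(\bbeta^0)=\max_{\mathcal B}L$.
\fin

\noindent\textbf{Proof of Proposition \ref{prop3}.}
Let $g_1,\dots,g_n$ be i.i.d.\ $\mathcal N(0,1)$ variables, independent of the
errors. Put $\bN\equiv\sum_ig_i\bu_i$ and $Q(\bx)\equiv(\|\bx\|^2-p)/\sqrt{2p}$. By
(\ref{iso}), $\bN$ is a standard Gaussian vector in $\R^p$, so $Q(\bN)$ converges in
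law to $\mathcal N(0,1)$ by the classical central limit theorem. Fix $\tau\in\R$ and
let $\phi(x)$ be $\cos(\tau x)$ or $\sin(\tau x)$. By L\'evy's continuity theorem, it
is enough to prove that $\E\phi(Q(\bG))-\E\phi(Q(\bN))\to0$.

We exchange $e_i$ and $g_i$ one index at a time. With
\[
\bW_i\equiv\sum_{j<i}e_j\bu_j+\sum_{j>i}g_j\bu_j,\qquad
y_i(s)\equiv Q(\bW_i+s\bu_i),\qquad F_i\equiv\phi\circ y_i,
\]
the difference is the telescoping sum $\sum_i\E[F_i(e_i)-F_i(g_i)]$. The function
$y_i$ is quadratic, with $y_i'(s)=\sqrt{2/p}\,(\bu_i^t\bW_i+sh_{ii})$ and
$y_i''=\sqrt{2/p}\,h_{ii}$. Since $h_{ii}\le1$,
\[
|F_i'''(s)|=\big|\phi'''(y_i)(y_i')^3+3\phi''(y_i)y_i'y_i''\big|
\le\frac Cp\Big(|\bu_i^t\bW_i|+(1+|s|)h_{ii}^{1/2}\Big)^3 .
\]
Moreover, $\E|\bu_i^t\bW_i|^3\le Ch_{ii}^{3/2}$ by Lemma \ref{lem1} and (\ref{proj}).

Now expand $F_i(e_i)$ and $F_i(g_i)$ at $s=0$ to second order. The two Taylor
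polynomials have the same expectation, because $e_i$ and $g_i$ are independent of
$\bW_i$ and share their first two moments. By the same independence and the bounds
above, each remainder has expected absolute value at most $Ch_{ii}^{3/2}/p$, since
$e_i$ and $g_i$ have bounded sixth moments. Therefore
\[
\big|\E\phi(Q(\bG))-\E\phi(Q(\bN))\big|\le\frac Cp\sum_ih_{ii}^{3/2}\le Ch^{1/2},
\]
which tends to zero by (\ref{lev}).
\fin

\noindent\textbf{Proof of Theorem \ref{thm1}.}
By Proposition \ref{prop1}, $\Delta_n/(n\sqrt{2p})\to1$. Claim (i) follows from
(\ref{iso}), Proposition \ref{prop3} and Slutsky's lemma. Claim (ii) follows from (i)
and Proposition \ref{prop2}.
\fin

\noindent\textbf{Proof of Theorem \ref{thm2}.}
Propositions \ref{prop1} and \ref{prop3} still apply. Step 2 in the proof of
Proposition \ref{prop2} requires only that the left-hand sides of (\ref{t2}) and
(\ref{t4}) be $\oP(p^{1/2})$ and $\oP(1)$, uniformly on $\mathcal B$. To check this,
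write $\bmu=\bG+\bv$ with $\|\bv\|\le p^{1/4}$, and put $\bD\equiv\bM_2-\bI_p$. By
(\ref{lev}), (\ref{var}) and Lemma \ref{lem2},
\begin{align*}
\Big|\sum_it_i^2-\|\bmu\|^2\Big|=|\bmu^t\bD\bmu|
&\le(\|\bG\|+2\|\bv\|)\,\|\bD\bG\|+\|\bv\|^2\|\bD\|=\OP(p^{3/2}n^{-1/2}),\\
\sum_it_i^4&\le8\sum_i(e_i\bu_i^t\bG)^4+8h\|\bv\|^4\|\bM_4\|=\OP(p^2/n).
\end{align*}
Both bounds have the required order when $p^2/n\to0$.
\fin

\subsection{Lemmas}
\label{sub2}

\begin{lemma}
\label{lem1}
Let $\xi_1,\dots,\xi_n$ be independent and centred, with variance one and
$\E[\xi_j^4]\le K$, where $K\ge3$. For all real $c_1,\dots,c_n$, we have
$\E\big(\sum_jc_j\xi_j\big)^4\le K\big(\sum_jc_j^2\big)^2$.
\end{lemma}

\noindent\textbf{Proof.}
The left-hand side equals $\sum_jc_j^4\,\E[\xi_j^4]+3\sum_{j\ne l}c_j^2c_l^2$.
\fin

The last lemma serves only for Theorem \ref{thm2}. Recall that
$\bD=\sum_i(e_i^2-1)\bu_i\bu_i^t$.

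\begin{lemma}
\label{lem2}
Under (B1) and (B2), we have
\[
\text{(i)}\quad\E\sum_i(e_i\bu_i^t\bG)^4\le Cp^2/n,\qquad\qquad
\text{(ii)}\quad\E\|\bD\bG\|^2\le Cp^2/n .
\]
\end{lemma}

\noindent\textbf{Proof.}
(i) We have $e_i\bu_i^t\bG=h_{ii}e_i^2+e_i\sum_{j\ne i}h_{ij}e_j$. By independence,
(B2), Lemma \ref{lem1} and (\ref{proj}), its fourth moment is at most
$C(h_{ii}^4+h_{ii}^2)\le Ch_{ii}^2$. It remains to sum over $i$ and to use
(\ref{lev}).

(ii) Write $\bD\bG=\sum_i\eta_i\bu_i$, where $\eta_i\equiv(e_i^2-1)\sum_lh_{il}e_l$.
The Cauchy--Schwarz inequality, (B2) and Lemma \ref{lem1} give
$\E[\eta_i^2]\le Ch_{ii}$. For $i\ne j$, the expectation of
$(e_i^2-1)(e_j^2-1)e_le_r$ vanishes unless $\{l,r\}=\{i,j\}$, in which case it equals
$(\E[e_1^3])^2$. Hence
\[
\E\|\bD\bG\|^2=\sum_ih_{ii}\,\E[\eta_i^2]
+(\E[e_1^3])^2\sum_{i\ne j}h_{ij}\big(h_{ii}h_{jj}+h_{ij}^2\big).
\]
Since $(h_{ij})$ is an orthogonal projection,
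$\sum_{i\ne j}h_{ij}h_{ii}h_{jj}\le\sum_{i,j}h_{ij}h_{ii}h_{jj}\le\sum_ih_{ii}^2$.
Since $|h_{ij}|\le h$, relation (\ref{proj}) gives $\sum_{i,j}|h_{ij}|^3\le ph$. The
claim follows from (\ref{lev}).
\fin

\end{document}
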